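# Optimal fixed-parameter approximation of *p*-hub center problems: single allocation for every discount factor, multiple allocation for α ≥ 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

A $p$-hub center problem asks for $p$ hubs in a metric network such that the longest origin-destination path is as short as possible, where travel between hubs is discounted by a factor $\alpha\in[0,1]$. We study how well this can be done by algorithms that are fixed-parameter tractable (FPT) in $p$. For single allocation we answer the question for every $\alpha$. Assuming FPT $\ne$ W[1], the infimum of the attainable ratios is $2-\alpha^2/(2+\alpha+\alpha^2)$ for $\alpha\le 1/2$ and $2-2\alpha^2/(6-\alpha)$ for $\alpha\ge1/2$. Under the same assumption, the best ratio for multiple allocation is exactly 2 when $\alpha\ge 1/2$. For $0<\alpha<1/2$ we only bound the multiple allocation threshold: it is below 2.155 and, assuming Gap-ETH, strictly above 2.

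**Keywords:** Hub center, performance guarantee, fixed-parameter algorithm, hardness of approximation.

## 1 Introduction

Postal, airline and communication networks route their traffic through a few hubs, between which transport is faster or cheaper. The survey [1] describes the resulting location models. When delivery times must be guaranteed, the natural objective is the length of the longest route. This *hub center* problem goes back to [17, 4], and its single allocation version was shown to be NP-hard by Kara and Tansel [14].

Our starting point is the paper of Ernst, Hamacher, Jiang, Krishnamoorthy and Woeginger [11]. They introduce hub radii, prove NP-hardness for both allocation rules, and show that every feasible solution is within a factor $1+2/\alpha$ of the optimum. They also state a guarantee of $2/\alpha$ for a greedy heuristic. Their branch and bound method is aimed at small $p$, which they identify as the case where hub networks are most useful. Enumerating the hub sets of an $N$-node network, however, takes about $N^p$ steps. We ask what can be guaranteed when $p$ must stay out of the exponent of $N$.

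Sharper results are known at the two ends of the range of $\alpha$. For $\alpha=0$ both problems are the $p$-center problem. Here ratio 2 is attainable in polynomial time [13], and improving it is W[2]-hard with parameter $p$ [12]. For single allocation with $\alpha=1$, and without round trips from a node to itself, Chen et al. [6] give a polynomial $5/3$-approximation and show that ratios below $4/3$ are NP-hard. See [7, 18] for further work on that case. Benedito, Melo and Pedrosa [3] treat multiple allocation with $\alpha=1$ when the demand pairs and the permitted hub sites are part of the input. The best ratio for that more general problem is 3, also with parameter $p$.

We use the model of [11]. The node set $\mathcal N$ has $N$ elements. The costs $c(i,j)\ge0$ are symmetric, satisfy the triangle inequality, and have $c(i,i)=0$. The discount factor $\alpha\in[0,1]$ is a fixed rational number, and $\beta=1-\alpha$. The path from $i$ to $j$ through hubs $x$ and $y$, possibly equal, has length
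$$c(i,x)+\alpha c(x,y)+c(y,j).$$
In the *uncapacitated single allocation $p$-hub center problem* (USApHCP), each node uses one hub for all of its paths. In the *multiple allocation* problem (UMApHCP), each pair uses its shortest path through the hubs. The *value* of a solution is the largest path length over all pairs, including $i=j$.

Making a node a hub and allocating it to itself never lengthens a path. We may therefore use at most $p$ hubs and ignore the rule that hubs are allocated to themselves. Instances with optimal value 0 are trivial and are excluded.

An *FPT algorithm* runs in time $f(p)$ times a fixed polynomial in the input size, for a computable $f$. See [10] for background and for the standard assumption FPT $\ne$ W[1]. We say that a lower bound holds *even with extra hubs* if, for every computable $b$, it applies to algorithms that open $b(p)$ hubs and are compared with the optimum for $p$ hubs. Define
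$$
\tau(\alpha)=\begin{cases}2-\dfrac{\alpha^2}{2+\alpha+\alpha^2}, & 0\le\alpha\le \frac12,\\[3mm] 2-\dfrac{2\alpha^2}{6-\alpha}, & \frac12\le\alpha\le1.\end{cases}
$$

**Theorem 1.1** *Let $\alpha\in[0,1]$ and $0<\varepsilon<1$. USApHCP can be approximated within $\tau(\alpha)+\varepsilon$ in time $(p/\varepsilon)^{O(p)}N^{O(1)}$. Unless FPT = W[1], no FPT algorithm has ratio $\tau(\alpha)-\varepsilon$, even with extra hubs.*

**Theorem 1.2** *The following hold for UMApHCP and every $0<\varepsilon<1$.*

*(i) For $\alpha\ge1/2$, ratio 2 is attainable in time $O(2^ppN^2)$. For every $\alpha$, it is attainable by an FPT algorithm that opens at most $p(p+1)$ hubs.*

*(ii) For every $\alpha$, unless FPT = W[1], no FPT algorithm has ratio $2-\varepsilon$, even with extra hubs.*

*(iii) For $0<\alpha<1/2$ let*
$$\mu(\alpha)=\frac{2-\alpha}{1-\alpha+\alpha^2}<2.155,\qquad \lambda(\alpha)=2+\min\Big\{\frac{\alpha}{4+\alpha},\ \frac{\alpha(1-2\alpha)}{2-2\alpha+\alpha^2}\Big\}>2 .$$
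*With $p$ hubs, an FPT algorithm attains ratio $\mu(\alpha)+\varepsilon$. Under randomized Gap-ETH, none attains $\lambda(\alpha)-\varepsilon$.*

Table 1 evaluates these bounds at the discount factors used in the experiments of [11]. Multiple allocation is the easier rule once the hubs are given [11]. When the hubs must be chosen by an FPT algorithm, the order is reversed for every $\alpha>0$, assuming FPT $\neq$ W[1], because $\tau(\alpha)<2$.

| $\alpha$ | 0.2 | 0.4 | 0.6 | 0.75 | 0.8 | 1 |
|---|---|---|---|---|---|---|
| $2/\alpha$ (polynomial time [11]) | 10 | 5 | 3.333 | 2.667 | 2.5 | 2 |
| FPT threshold, single | 1.982 | 1.938 | 1.867 | 1.786 | 1.754 | 1.6 |
| FPT threshold, multiple | 2.047–2.143 | 2.058–2.106 | 2 | 2 | 2 | 2 |

Table 1: Performance guarantees, under the assumptions of Theorems 1.1 and 1.2.

Sections 2 and 3 give the algorithms for USApHCP and UMApHCP. The lower bounds are proved in Section 4. Section 5 lists what remains open.

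## 2 The uncapacitated single allocation *p*-hub center problem

The main idea is that the optimal hubs are themselves nodes that must be served. We define a set cover instance that the optimal hubs solve, and cover all nodes greedily. Whichever set contains the next optimal hub supplies a substitute for it. The sets are redefined after each choice, so that each substitute is also close to the earlier ones.

Hub radii are taken from [11]. Guessing rounded radii and choosing centers from short lists are familiar from FPT clustering [9]. Comparing a one-hub solution with a many-hub solution is the approach of [6] for $\alpha=1$.

Write $\tau=\tau(\alpha)$ and put
$$\rho_0=\min\Big\{\frac1{2+\alpha+\alpha^2},\ \frac{3-2\alpha}{6-\alpha}\Big\}. \tag{1}$$
Since $(3-2\alpha)(2+\alpha+\alpha^2)-(6-\alpha)=\alpha^2(1-2\alpha)$, the first term is the minimum for $\alpha\le1/2$ and the second for $\alpha\ge1/2$. In both cases
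$$\tau=1+(2+\alpha)\rho_0 .$$

A *radius system* of value $z$ consists of nodes $h_1,\dots,h_p$, radii $r_1\ge\dots\ge r_p\ge0$ and a partition of $\mathcal N$ into clusters $C_1,\dots,C_p$ such that
$$c(v,h_k)\le r_k\quad(v\in C_k),\qquad r_k+r_l+\alpha c(h_k,h_l)\le z\quad(1\le k,l\le p). \tag{2}$$
Every solution of value $z$ gives such a system. Fix one and let $\rho=r_1$, so that $\rho\le z/2$.

Given $x_1,\dots,x_{k-1}$ with $k\geq 2$ and a node $x$, let $W_k(x)$ be the set of nodes $v$ satisfying
$$c(v,x)\le\rho, \tag{3}$$
$$c(v,x)+\alpha c(x,x_1)\le z-\rho, \tag{4}$$
$$c(v,x)+\alpha c(x,x_l)\le z-r_l+\alpha\rho\qquad(l<k). \tag{5}$$
Call a sequence $x_1,x_2,\dots$ *faithful* if $x_1=h_1$ and $h_k\in W_k(x_k)$ for each of its later terms $x_k$.

**Lemma 2.1** *If $x_1,\dots,x_{k-1}$ is faithful, then the sets $W_k(h_1),\dots,W_k(h_p)$ cover $\mathcal N$.*

**Proof.** Let $v\in C_m$ and $x=h_m$. Then (3) holds because $r_m\le\rho$. By (2), $c(v,h_m)+\alpha c(h_m,h_l)\le z-r_l$ for all $l$. The case $l=1$ is (4). Faithfulness gives $c(h_l,x_l)\le\rho$ for $l<k$, so (5) follows from the triangle inequality. ∎

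**Lemma 2.2** *If $x_1,\dots,x_p$ is faithful, then some single allocation to these hubs has value at most $\tau z$.*

**Proof.** Scale so that $z=1$. For $v\in C_k$ we have $c(v,x_k)\le r_k+c(h_k,x_k)$. Hence (4) gives
$$c(v,x_k)+\alpha c(x_k,x_1)\le r_k+1-\rho, \tag{6}$$
which also holds for $k=1$. For $v\in C_k$ and $w\in C_l$ with $l<k$, conditions (5) and (3) give
$$c(v,x_k)+\alpha c(x_k,x_l)+c(x_l,w)\le r_k+(1-r_l+\alpha\rho)+(\rho+r_l)=1+r_k+(1+\alpha)\rho. \tag{7}$$
The same bound holds for $l=k$, since the length is then at most $2(r_k+\rho)\le1+r_k+\rho$.

If $\rho\le\rho_0$, allocate each $C_k$ to $x_k$. By (7) the value is at most $1+(2+\alpha)\rho_0=\tau$. This covers $\alpha=0$, where $\rho_0=1/2$.

Now let $\rho>\rho_0$, so that $\alpha>0$. Define
$$A(t)=\frac{1-\rho-\beta t}{\alpha},\qquad B(t)=t+1-\rho. \tag{8}$$
For a real number $t$, allocate $C_k$ to $x_1$ if $r_k>t$ and to $x_k$ otherwise. By (2), a node $v$ of the first kind has
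$$c(v,x_1)\le r_k+(1-\rho-r_k)/\alpha=A(r_k)\le A(t).$$
Together with (6) and (7), this bounds the path lengths by

- $2A(t)$ between two nodes of the first kind;
- $A(t)+B(t)$ between nodes of different kinds;
- $\min\{2B(t),\,1+t+(1+\alpha)\rho\}$ between two nodes of the second kind.

For $\alpha\ge1/2$ take $t=\beta(1-\rho)$. Then
$$A(t)=B(t)=(2-\alpha)(1-\rho)\le(2-\alpha)(1-\rho_0)=\tau/2 .$$
For $\alpha<1/2$ put $\Delta=\rho-\rho_0$ and take $t=\rho_0-(1+\alpha)\Delta$. Using $(2+\alpha+\alpha^2)\rho_0=1$, we get
$$A(t)=\tau-1-\alpha\Delta,\qquad B(t)=1-(2+\alpha)\Delta,\qquad 1+t+(1+\alpha)\rho=\tau .$$
As $\tau\le2$, all three bounds are at most $\tau$ in both cases. ∎

**Algorithm 1**

**Step 1.** Try each positive path length $\zeta$, of which there are at most $N^4$. Set $\delta=\varepsilon\zeta/6$ and $z=\zeta+2\delta$. Try each node $x_1$ and each nonincreasing vector $(r_1,\dots,r_p)$ of multiples of $\delta$ in $[0,z/2]$.

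**Step 2.** For $k=2,\dots,p$, apply the greedy set cover algorithm to the sets $W_k(x)$, $x\in\mathcal N$. Abandon the branch unless it covers $\mathcal N$ with at most $p(1+\ln N)$ sets. Otherwise try as $x_k$ each node whose set was selected.

**Step 3.** Try each vector $(R_1,\dots,R_p)$ of multiples of $\delta$ in $[0,z+\delta]$. If every node $v$ has some $k$ with $c(v,x_k)\le R_k$, allocate each node to such a hub. Return the best solution found over all branches.

**Proposition 2.1** *Algorithm 1 has ratio $\tau+\varepsilon$ and runs in time $(p/\varepsilon)^{O(p)}N^{O(1)}$.*

**Proof.** Let $\zeta$ be the optimal value. Rounding the radii of an optimal solution up to multiples of $\delta$ gives a radius system of value $z$. Step 1 tries its radii together with $x_1=h_1$.

Suppose $x_1,\dots,x_{k-1}$ is faithful. By Lemma 2.1 and the greedy bound [8], Step 2 finds a cover of the permitted size. One of its sets contains $h_k$, so one extension is faithful. Hence a faithful sequence $x_1,\dots,x_p$ reaches Step 3.

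Take the allocation of Lemma 2.2, reallocate the hubs to themselves, and round its radii up to multiples $R_k$ of $\delta$. Then $R_k\le z+\delta$, and $R_k+R_l+\alpha c(x_k,x_l)\le\tau z+2\delta$ for all $k,l$. For this vector Step 3 yields a solution of value at most $\tau z+2\delta\le(\tau+\varepsilon)\zeta$.

There are at most $N^5\,O(1/\varepsilon)^{2p}\,(p(1+\ln N))^p$ branches. The inequality $y^p\le p!\,e^y$ gives $(1+\ln N)^p\le p!\,eN$, and the time bound follows. ∎

## 3 The uncapacitated multiple allocation *p*-hub center problem

Heuristic 1 of [11] repeatedly turns a node of the current longest path into a hub. For $\alpha\ge1/2$, it is enough to try both ends of that path. Branching on a badly served point is also used for geometric clustering in [2].

**Algorithm 2**

**Step 1.** Let $X$ consist of one arbitrary node.

**Step 2.** Find a pair $(i,j)$ whose shortest path through $X$ is longest. If $|X|<p$, repeat this step with $X\cup\{v\}$ for each $v\in\{i,j\}\setminus X$.

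**Step 3.** Return the best hub set encountered.

**Proposition 3.1** *For $\alpha\ge1/2$, Algorithm 2 has ratio 2 and runs in time $O(2^ppN^2)$.*

**Proof.** Scale the optimal value to 1. Partition $\mathcal N$ into at most $p$ cells by assigning each node $v$ to a nearest optimal hub, at distance $u_v$. The round trip from $v$ shows that $u_v\le1/2$. The triangle inequality along the optimal path from $v$ to $w$ gives
$$\alpha c(v,w)+\beta(u_v+u_w)\le1. \tag{9}$$

Suppose $X$ contains a node $i'$ in the cell of $i$ and a node $j'$ in the cell of $j$. Put $s=u_i+u_{i'}+u_j+u_{j'}\le2$. Then $c(i,i')+c(j',j)\le s$, and (9) gives $c(i',j)+c(i,j')\le(2-\beta s)/\alpha$. So the one-hub paths through $i'$ and through $j'$ have average length at most
$$\frac s2+\frac{2-\beta s}{2\alpha}=2-\frac{(2\alpha-1)(2-s)}{2\alpha}\le2 .$$

Thus, whenever the value of $X$ exceeds 2, one end of the selected pair lies in a cell that $X$ misses. Follow the branch that adds such an end. Each hub on this branch lies in a new cell, so the value is at most 2 by the time $|X|=p$. The search visits fewer than $2^p$ sets, and each is evaluated in time $O(pN^2)$. ∎

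For smaller $\alpha$ we also allow hubs to be exchanged.

**Proposition 3.2** *For $0<\alpha<1/2$, UMApHCP can be approximated within $\mu(\alpha)+\varepsilon$ in time $(2p)^{O(p/\varepsilon)}N^{2}$.*

**Proof.** Let $\delta=\varepsilon/4$ and start from any tuple $(x_1,\dots,x_p)$ of nodes. Find a longest pair $(i,j)$, and branch on the $2p$ ways of replacing one $x_k$ by $i$ or $j$. Search to depth $\lceil p(1+1/\delta)\rceil$ and return the best hub set.

Scale the optimal value to 1 and let $h_1,\dots,h_p$ be optimal hubs. Let the optimal path of the selected pair pass through $h_k$ and $h_l$, with $a=c(i,h_k)$, $a'=c(j,h_l)$ and $D=c(h_k,h_l)$. If $c(x_k,h_k)>a+\delta$, follow the branch that replaces $x_k$ by $i$. Otherwise, if $c(x_l,h_l)>a'+\delta$, follow the branch that replaces $x_l$ by $j$. After the first replacement of any $x_m$ we have $c(x_m,h_m)\le1$, and each later one reduces this distance by more than $\delta$. Within the depth limit we therefore reach a tuple where neither rule applies.

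At this tuple let $\sigma=a+a'$, so that $\sigma+\alpha D\le1$. By symmetry assume $a\le a'$. The path through $x_k$ and $x_l$ has length at most
$$2\sigma+\alpha(D+\sigma)+4\delta\le 1+(1+\alpha)\sigma+\varepsilon .$$
The path through $x_k$ alone has length at most
$$3a+a'+D+2\delta\le2\sigma+(1-\sigma)/\alpha+\varepsilon .$$
Average these bounds with weights proportional to $1-2\alpha$ and $\alpha(1+\alpha)$. The terms in $\sigma$ cancel and leave $\mu(\alpha)+\varepsilon$. ∎

The maximum of $\mu$ is $1+2/\sqrt3<2.155$, attained at $\alpha=2-\sqrt3$.

**Proposition 3.3** *For every $\alpha$, an FPT algorithm finds at most $p(p+1)$ hubs whose value is at most twice the UMApHCP optimum for $p$ hubs.*

**Proof.** Guess the optimal value $z$ among the path lengths. Say that a pair $\{x,y\}$ *serves* a pair $\{v,w\}$ if the path from $v$ to $w$ through $x$ and $y$, in one of the two orders, has length at most $z$. The members of a pair may coincide.

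The $m=p(p+1)/2$ pairs of optimal hubs serve all pairs. Greedy set cover thus finds at most $m(1+2\ln N)$ pairs that do the same. Try every choice of at most $m$ of them, which takes FPT time as in Proposition 2.1. One choice serves every pair of optimal hubs. If the optimal path from $i$ to $j$ uses $h_k$ and $h_l$, this choice provides a path of length at most $c(i,h_k)+z+c(h_l,j)\le2z$. ∎

## 4 Computational complexity

### 4.1 A covering lemma

In the *multicoloured clique problem*, a graph $\Gamma$ has vertex classes $V_1,\dots,V_\kappa$ with $\kappa\ge2$, and we ask for a clique with one vertex in each class. This problem is W[1]-hard with parameter $\kappa$ [10].

The following lemma is a form of the set cover inapproximability theorem of Karthik, Laekhanukit and Manurangsi [15]. We need $q$ to be independent of $M$, so a proof is included in the appendix.

**Lemma 4.1** *Let $q=\binom\kappa2$. Given $\Gamma$ and a positive integer $M$, one can construct in time $f(\kappa,M)\,|\Gamma|^{O(1)}$, with $f$ computable, a set $U$ with $|U|>M$ and a family $\mathcal S$ of subsets of $U$ such that:*

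*(i) if $\Gamma$ has a multicoloured clique, then $q$ members of $\mathcal S$ cover $U$;*

*(ii) otherwise, any $M$ or fewer members leave more than $M$ elements uncovered.*

### 4.2 Complexity of the single allocation problem

The construction has two parts. If there is no clique, the first part forces one node to use a distant hub. The second part passes this decision down a chain of clusters with decreasing radii until it becomes too expensive. The two ends of the chain account for the two terms in (1).

**Proposition 4.1** *Let $0<\alpha\le1$. Unless FPT = W[1], no FPT algorithm approximates USApHCP within $\tau-\varepsilon$, even with extra hubs.*

**Proof.** *Constants.* Let $A$ and $B$ be as in (8) with $\rho=\rho_0$. Put
$$d=\frac{1/2-\rho_0}{\alpha},\qquad a^*=\beta(1-\rho_0).$$
The two upper bounds on $\rho_0$ in (1) give, respectively,
$$2d\ge(1+\alpha)\rho_0,\qquad A(a^*)=B(a^*)=(2-\alpha)(1-\rho_0)\ge\tau/2. \tag{10}$$
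Both terms in (1) are at least $\beta/(2-\alpha)$: after clearing denominators, the differences are $\alpha^3$ and $\alpha^2$. Hence $0\le a^*\le\rho_0$. Also $A(\rho_0)+B(\rho_0)=\rho_0+2d+1\ge\tau$ by (10). Since $A+B$ is affine,
$$A(t)+B(t)\ge\tau\qquad(a^*\le t\le\rho_0). \tag{11}$$

Let $n=\lceil1/\varepsilon\rceil$, and let $\rho_0=a_0\ge a_1\ge\dots\ge a_n=a^*$ be equally spaced. Consecutive terms differ by at most $\varepsilon/2$. Given $\Gamma$, set $p=q(\kappa+2n)$ and apply Lemma 4.1 with $M=\max\{p,b(p)\}$.

*The network.* There are $\kappa+2n$ groups of nodes. Group $g$ has a radius $r_g$ and a height $d_g=(1/2-r_g)/\alpha\ge d$. The *selection groups* $g=1,\dots,\kappa$ have radius $\rho_0$ and form level 0. Each level $j=1,\dots,n$ consists of two *chain groups* of radius $a_j$. Note that
$$A(r_g)=r_g+d_g+d,\qquad B(r_g)=2r_g+\alpha(d_g+d). \tag{12}$$

Every group $g$ contains a *client* $(g,e)$ for each $e\in U$. A selection group also contains a *site* $(g,S,v)$ for each $S\in\mathcal S$ and $v\in V_g$. A chain group contains a site $(g,S)$ for each $S\in\mathcal S$. The cost between distinct nodes of group $g$ is

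- $r_g$ between two sites;
- $r_g$ between a client $(g,e)$ and a site whose set contains $e$;
- $2r_g$ otherwise.

For a node $u$ of group $g$, let $\eta(u)=d_g$ if $u$ is a site and $\eta(u)=d_g+r_g$ if it is a client. Nodes $u,w$ of different groups have cost $\eta(u)+\eta(w)$. We add a penalty $\rho_0$ to this cost if both are sites of selection groups and their vertices are not adjacent in $\Gamma$.

*The triangle inequality.* We check $c(u,w)\le c(u,y)+c(y,w)$ for distinct nodes, with $u$ in group $g$.

If all three nodes lie in $g$, all three costs lie in $[r_g,2r_g]$.

If $y$ shares a group with neither $u$ nor $w$, the right side is at least $\eta(u)+\eta(w)+2d$. By (10), this is at least $\eta(u)+\eta(w)+\rho_0$ and at least $2\rho_0$. One of these two numbers bounds $c(u,w)$.

By symmetry, the remaining case has $y$ in $g$ and $w$ outside $g$. A penalty arises only if $u$ is a site and $r_g=\rho_0$. Therefore $c(u,w)\le r_g+d_g+\eta(w)\le c(u,y)+c(y,w)$.

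*Suppose $\Gamma$ has a multicoloured clique $v_1,\dots,v_\kappa$.* Take $q$ sets covering $U$. In each group open the sites of these sets, using vertex $v_g$ in selection group $g$. Allocate each node of $g$ to a hub of $g$ within distance $r_g$. No penalty occurs between hubs. Paths between groups $g\ne g'$ thus have length at most $r_g+\alpha(d_g+d_{g'})+r_{g'}=1$. Paths within $g$ have length at most $2r_g+\alpha r_g\le2r_g+2\alpha d_g=1$. So the optimum for $p$ hubs is at most 1.

*Suppose $\Gamma$ has no multicoloured clique.* Assume that a solution with at most $M$ hubs has value less than $\tau-\varepsilon/2$. By Lemma 4.1, some $e\in U$ belongs to the set of no open site and is the element of no client that is a hub. The client $i_g=(g,e)$ is then at distance $2r_g$ from every hub in group $g$.

Call $g$ *local* if $i_g$ is allocated to a hub in $g$, and *remote* otherwise. In a remote group, $i_g$ is at distance at least $A(r_g)$ from its hub, by (12). We show by induction that every level contains a remote group.

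If all selection groups were local, consider the hubs of $i_1,\dots,i_\kappa$. They cannot all be sites with pairwise adjacent vertices. Two of them are therefore at distance at least $2d+\rho_0$. The path between the corresponding clients has length at least
$$4\rho_0+\alpha(2d+\rho_0)=1+(2+\alpha)\rho_0=\tau,$$
a contradiction. So level 0 contains a remote group.

Let $g$ be a remote group of level $j<n$, and let $y$ be the hub of $i_g$. One group $g'$ of level $j+1$ does not contain $y$. If $g'$ were local, the hub of $i_{g'}$ would be at distance at least $d+d_{g'}$ from $y$. By (12) and (11), the path from $i_g$ to $i_{g'}$ would have length at least
$$A(a_j)+B(a_{j+1})\ge A(a_j)+B(a_j)-\varepsilon/2\ge\tau-\varepsilon/2 .$$
Hence $g'$ is remote.

Finally, in a remote group $g$ of level $n$, the round trip of $i_g$ has length at least $2A(a^*)\ge\tau$. This contradiction shows that every solution with at most $M$ hubs has value at least $\tau-\varepsilon/2$.

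An algorithm with ratio $\tau-\varepsilon$ distinguishes the two cases. For fixed $\varepsilon$, the numbers $p$ and $M$ depend only on $\kappa$, so this solves multicoloured clique in FPT time. ∎

For $\alpha=1$, the threshold $8/5$ also holds in the model of [6], which ignores round trips. For the lower bound, $A$ is constant and equal to $4/5$, so the last step can use clients from two different remote groups. For the upper bound, consider an optimal solution of value $z$ in that model. If every node is within $z/2$ of its hub, round trips do not affect the value and Algorithm 1 applies. Otherwise some node $v$ has $c(v,h)>z/2$ for its hub $h$. All other nodes are then within $z-c(v,h)$ of $h$, so the one-hub solution at $h$ is optimal.

### 4.3 Complexity of the multiple allocation problem

**Proposition 4.2** *Let $\alpha\in[0,1]$. Unless FPT = W[1], no FPT algorithm approximates UMApHCP within $2-\varepsilon$, even with extra hubs. For $\alpha=0$ the same holds for USApHCP.*

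**Proof.** Set $p=q^2$ and apply Lemma 4.1 with $M=2\max\{p,b(p)\}$. The nodes are the elements of $U$ and one site for each pair $(S,S')\in\mathcal S^2$. The cost is 1 between two sites, and 1 between $(S,S')$ and each element of $S\cup S'$. All other costs between distinct nodes are 2.

If $q$ sets cover $U$, open all pairs of them. Any two nodes are then within distance 1 of a common hub, so the value is at most 2. For $\alpha=0$, allocating each node to a nearest hub also gives value at most 2.

If $\Gamma$ has no multicoloured clique, any $b(p)$ hubs leave some element at distance 2 from all of them. Its round trip has length at least 4. ∎

Propositions 2.1, 4.1 and 4.2 prove Theorem 1.1. For $\alpha=1$ any single hub gives ratio 2, because the optimum is at least $\max c(i,j)$. This settles the polynomial time question for multiple allocation in that case.

**Corollary 4.1** *Unless FPT = W[1], the best polynomial time ratio for UMApHCP with $\alpha=1$ is exactly 2.*

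It remains to show that Proposition 3.1 does not extend to $0<\alpha<1/2$. Randomized Gap-ETH asserts that, for some $\delta>0$, no randomized $O(2^{\delta n})$ time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates a $\delta$ fraction of the clauses.

Under this hypothesis, Chalermsook et al. [5] prove that maximum balanced biclique is totally FPT inapproximable. We use their theorem in the following form. *For all computable functions $f$ and $m(s)\ge s$, no algorithm with running time $f(s)|G|^{O(1)}$ distinguishes bipartite graphs $G$ containing $K_{m(s),m(s)}$ from those containing no $K_{s,s}$.*

**Proposition 4.3** *Let $0<\alpha<1/2$. Under randomized Gap-ETH, no FPT algorithm that opens at most $p$ hubs approximates UMApHCP within $\lambda(\alpha)-\varepsilon$.*

**Proof.** Put $D=\max\{1/2,\alpha/\beta\}<1$. Then
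$$3D\ge1+D,\qquad D\ge\alpha(1+D),\qquad \frac{4+\alpha(1+D)}{2+\alpha D}=\lambda(\alpha). \tag{13}$$
Given $s$, let $q=\binom{2s}2$. Let $m\ge s$ be the least integer for which $p=4mq^2$ satisfies $s\,p^{2-1/s}<m^2$.

Let $G$ be a bipartite graph. By colour coding [10], at the price of an FPT number of repetitions, we may assume that each side is split into $m$ classes and that the promised $K_{m,m}$, if present, meets every class.

Whether $G$ contains $K_{s,s}$ is an instance of multicoloured clique with $\kappa=2s$. Take $s$ copies of each side. Join copies of distinct vertices from the same side, and join copies of adjacent vertices. Apply Lemma 4.1 to this instance with $M=2p$. For $T=(S,S')\in\mathcal S^2$, write $e\in T$ if $e\in S\cup S'$.

*The network.* There is one group $g$ for each of the $2m$ classes of $G$. It has clients $(g,e)$ for $e\in U$. It has sites $(g,T,v)$, where $T\in\mathcal S^2$ and $v$ is a vertex of the class or the symbol $*$.

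Edges of length 1 join all sites of a group to each other, and join $(g,e)$ to $(g,T,v)$ whenever $e\in T$. Edges of length $D$, called *links*, join

- $(g,T,*)$ to $(g',T,*)$ when $g$ and $g'$ are on the same side;
- $(g,T,v)$ to $(g',T,w)$ when $vw$ is an edge of $G$.

The costs are shortest path distances, truncated at 5.

*Suppose $G$ contains $K_{m,m}$,* with vertex $v_g$ in class $g$. Then $q$ sets cover $U$. Open $(g,T,v_g)$ and $(g,T,*)$ for every $g$ and every pair $T$ of these sets. This uses at most $p$ hubs. For two nodes in groups $g$ and $g'$, choose such a $T$ containing the element of each one that is a client. Each node is within distance 1 of both hubs with this $T$ in its group. One of these hubs in $g$ is equal or linked to one in $g'$. The value is thus at most $2+\alpha D$.

*Suppose $G$ contains no $K_{s,s}$,* and take any $p$ hubs. Their labels include at most $p$ vertices of $G$. By the Kővári–Sós–Turán theorem [16], these span at most $s\,p^{2-1/s}<m^2$ edges. Hence there are groups $g,g'$ on opposite sides such that no hub of $g$ is linked to a hub of $g'$. By Lemma 4.1, some $e\in U$ lies in the pair $T$ of no open site and is the element of no client that is a hub. Let $i=(g,e)$ and $j=(g',e)$.

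A walk from $i$ starts with a unit edge to a site with $e\in T$, and links preserve $T$. It needs a second unit edge to reach a hub, and a link to leave $g$. So $i$ is at distance at least 2 from every hub, and at least $2+D$ from every hub outside $g$. The same holds for $j$ and $g'$.

A walk from a hub of $g$ to a hub of $g'$ contains a link. If it has no unit edge, then all its links are of the second kind, and their number is odd and different from 1. By (13), such hubs are at distance at least $\min\{1+D,3D\}=1+D$.

Every path from $i$ to $j$ through the hubs therefore has length at least $\min\{4+D,\,4+\alpha(1+D)\}=4+\alpha(1+D)$. By (13), ratio $\lambda(\alpha)-\varepsilon$ distinguishes the two cases, contradicting [5]. ∎

Propositions 3.1–3.3, 4.2 and 4.3 prove Theorem 1.2.

## 5 Conclusions

Assuming FPT $\ne$ W[1], we have determined the fixed-parameter approximation threshold of USApHCP for every discount factor, and that of UMApHCP for $\alpha\ge1/2$. In these cases, opening $b(p)$ hubs instead of $p$ does not improve the threshold. For multiple allocation the optimal guarantee comes from a two-way branching version of the heuristic of [11].

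Two questions remain. For UMApHCP with $p$ hubs and $0<\alpha<1/2$, the bounds $\lambda(\alpha)$ and $\mu(\alpha)$ do not meet. Also, our lower bounds apply to polynomial time algorithms, but our algorithms are exponential in $p$. The polynomial time thresholds may be larger than those found here.

## Appendix: Proof of Lemma 4.1

The argument follows the equality tests of [15]. Name the vertices of $\Gamma$ by distinct binary strings of length $\ell=\lceil\log_2|V(\Gamma)|\rceil$. For a set $Q$ of positions, let $v|_Q$ be the restriction of the name of $v$ to $Q$. Let $\Sigma_Q$ be the set of $\kappa$-tuples of binary strings indexed by $Q$.

An element is a pair $(Q,\varphi)$, where $|Q|\le2M^2$ and $\varphi$ assigns a two-element subset of $\{1,\dots,\kappa\}$ to each $\sigma\in\Sigma_Q$. The family $\mathcal S$ has a set $S_{uv}$ for each edge $uv$ with $u\in V_i$, $v\in V_j$ and $i\ne j$. Say that this edge *matches* $\sigma$ if $\sigma_i=u|_Q$ and $\sigma_j=v|_Q$. The set $S_{uv}$ contains $(Q,\varphi)$ if the edge matches some $\sigma$ with $\varphi(\sigma)=\{i,j\}$.

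Suppose $v_1,\dots,v_\kappa$ is a multicoloured clique. Given $(Q,\varphi)$, put $\sigma=(v_1|_Q,\dots,v_\kappa|_Q)$ and $\{i,j\}=\varphi(\sigma)$. Then $(Q,\varphi)\in S_{v_iv_j}$. So the $q$ edges of the clique give a cover.

Suppose there is no such clique, and choose at most $M$ edges. They have at most $2M$ endpoints, so some $Q$ with $|Q|\le2M^2$ distinguishes all of these. For each $\sigma\in\Sigma_Q$ there is a pair $\{i,j\}$ such that no chosen edge between $V_i$ and $V_j$ matches $\sigma$. Indeed, at most one endpoint restricts to each $\sigma_i$, so matching edges for all pairs would form a multicoloured clique. Let $\varphi(\sigma)$ be such a pair. Then $(Q,\varphi)$ is uncovered. Taking $M+1$ copies of every element gives (ii) and preserves (i).

Finally, with $t=2M^2$, the number of elements is at most $(M+1)(\ell+1)^t\,q^{2^{\kappa t}}$. Since $(\ell+1)^t\le t!\,e^{\ell+1}$, this is $f(\kappa,M)\,|\Gamma|^{O(1)}$, and the sets can be listed within a bound of the same form. ∎
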